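# B-SPLINE ESTIMATE OF THE REGRESSION FUNCTION UNDER AN UNKNOWN CENSORSHIP FUNCTION IN THE ADDITIVE ERROR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the general censorship model, a response $Y$ is observed exactly with probability $g(Y)$. We treat the case where $g$ is unknown and merely measurable, so that censoring may depend on the response. We assume that $X$ is always recorded and that $Y=r(X)+\varepsilon$, with an independent error of unknown density. For continuous positive error densities vanishing at infinity and $g>0$, we prove that $r$ is identified up to an additive constant as soon as $r(X)$ takes three values. Two values do not suffice. Under the same three-value condition, and for every design, we obtain an oracle inequality of the complete data form for $r$ up to a constant. It requires a bounded $r$ and, on a sufficiently large bounded interval, a log-Lipschitz error density and a lower bound on $g$. If moreover $g$ is bounded below everywhere, the law of $r(X)$ has a uniform component, and the error satisfies tail conditions, the constant is also recovered. One B-spline estimator then attains the complete data minimax rate for every smoothness, with no logarithmic loss.

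*Key words and phrases.* Regression, B-spline function, general censorship, dependent censoring, identifiability, minimax rate.

## 1. Introduction

Least squares estimation with censored responses usually weights each exact observation by the inverse of its probability of being observed. Kohler et al. [11] proved the consistency of such estimates under right censoring, and Brunel and Comte [5] obtained adaptive rates. Kebabi et al. [9] treated the twice censoring model of Patilea and Rolin [16]. Boukeloua and Messaci [3] described these schemes, together with double censoring, by the single function $g(y)=P(\delta=0\mid Y=y)$, where $\delta=0$ marks an exact observation. In that framework, Laroussi [13] studied the almost sure convergence of a least squares B-spline estimate with weights $1/g$.

The criterion in [13] contains the true $g$. To estimate $g$ by a product-limit method, one must go back to a particular scheme and assume that the censoring variables are independent of $Y$. Without covariates, this independence cannot be checked (Tsiatis [20]). We therefore ask whether the general censorship model can be used on its own: can $r$ be estimated when $g$ is unknown and no scheme is specified, and at what rate?

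The same observation rule appears in work on nonignorable nonresponse. Tang et al. [19] and Zhao and Ma [26] leave $g$ unspecified but take a parametric law for $Y$ given $X$. Miao et al. [15] identify normal and Student mixtures under parametric mechanisms. D'Haultfœuille [6] obtains nonparametric identification from a completeness condition, and Breunig et al. [4] derive rates through an ill-posed equation for $1/g$. Li et al. [14] treat mean functionals under a solvability condition. Yang et al. [23] reach oracle rates when the ill-posed nuisance functions can be estimated fast enough.

The closest model is that of Zhang et al. [25]. They study additive errors under outcome-dependent selection and obtain identification results by differentiating smooth log-densities, without rates. More recently, Kouridakis et al. [12] gave an efficient algorithm for linear regression with Gaussian errors and an unknown truncation set. In these last two works the covariates of unselected units are lost, whereas under censoring they are kept.

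We assume an additive independent error, as in the simulations of [13]. Some such restriction is unavoidable (Section 4.4). For positive continuous error densities vanishing at infinity and $g>0$, Theorem 3.1 shows that three values of $r(X)$ determine $r$ up to a constant. No completeness is assumed, and $g$ itself need not be identified. Theorem 3.2 gives the corresponding oracle inequality under the local hypothesis $H_1$ below. Under the additional hypothesis $H_2$, Theorem 3.3 and Corollary 3.4 estimate $r$ itself at the complete data rate. Thus, under $H_1$ and $H_2$, ignorance of both the censorship function and the error law costs only a constant factor. The regularity required of the error does not grow with the smoothness of $r$.

The main tool is a three-point inequality, Lemma 2.1. The cancellation in it is related to the cross-relation of blind channel identification (Xu et al. [22]), and its proof removes a sign change as in the classical rule of signs (Karlin [8]). Eliminating $g$ by conditioning on $Y$ is the idea of [19]. We also use selection by pairwise tests (Yatracos [24], Birgé [1]), hierarchical B-splines (Kohler [10]) and Stein's kernel [18]. Our estimator depends on the constants in the hypotheses, and we make no claim that it can be computed efficiently.

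Section 2 gives the model, the main tool and the estimator. Section 3 contains the theorems and their proofs. Section 4 uses examples to show the role of the assumptions.

## 2. B-spline estimator

### 2.1. Model and hypotheses

Let $X$ have an arbitrary law $\mu$, and let

$$Y=r(X)+\varepsilon,\qquad P(\delta=0\mid X,Y)=g(Y),\tag{2.1}$$

where $\varepsilon$ is independent of $X$ and has density $f$. If $E\varepsilon=0$, then $r(x)=E(Y\mid X=x)$. We observe i.i.d. copies of $(X,Z,\delta)$, with $Z=Y$ when $\delta=0$. The value of $Z$ when $\delta\ne0$ is never used. All of $\mu,r,f,g$ are unknown.

Write $\|\cdot\|$ for the norm of $L_2(\mu)$, and put

$$\sigma(h)=\inf_{b\in\mathbb R}\|h-b\|,\qquad a(h)=\inf_{u,v\in\mathbb R}\int\min(|h-u|,|h-v|)\,d\mu .$$

For bounded $r$, we have $a(r)>0$ exactly when $r(X)$ is not concentrated on two points.

Fix $A\ge1$, $\beta\ge1$ and $T>4\beta$. Let $J=[-T-\beta,T+\beta]$ and $K=[-T-2\beta,T+2\beta]$. Let $\mathcal L$ be the set of functions on $K$ whose supremum norm and Lipschitz constant are at most $A$. A continuous function $\ell$ on $K$ *has a hump* if

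$$\ell(u)\ge\ell(v)+1\quad\text{whenever } |u|\le2\beta\text{ and }\big||v|-T\big|\le2\beta .$$

Let $\Phi$ be the set of locally Lipschitz functions on $\mathbb R$ with $|\phi(u)|+|\phi'(u)|\le1+u^2$ almost everywhere. We use two hypotheses.

- $H_1$: $|r|\le\beta$, the restriction of $\log f$ to $K$ belongs to $\mathcal L$ and has a hump, and $g\ge1/A$ on $J$.
- $H_2$:
  - $g\ge1/A$ on $\mathbb R$.
  - The law of $r(X)$ dominates $1/A$ times Lebesgue measure on some unknown interval $I$ of length $1/A$.
  - $E\varepsilon=0$, $E\varepsilon^8\le A$, and $f$ is absolutely continuous with $\int(1+u^2)|f'(u)|\,du\le A$.
  - $\int_u^\infty vf(v)\,dv=\tau(u)f(u)$ for all $u$, with $\tau/A\in\Phi$.

Hypothesis $H_1$ holds with some constants whenever $r$ is bounded, $\log f$ is locally Lipschitz, $f$ vanishes at infinity, and $g$ is locally bounded away from zero. It requires no moment of $\varepsilon$ and allows $g=0$ outside $J$. Hypothesis $H_2$ serves to recover the additive constant.

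Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $A,\beta,T$ and the fixed tuning choices.

### 2.2. The candidates

Let $\mathcal S$ be a countable set of measurable functions bounded by $\beta$, with weights $\Delta(s)\ge0$ such that

$$\sum_{s\in\mathcal S}e^{-\Delta(s)}\le1.\tag{2.2}$$

Our main example is defined on $[0,1]^d$. Let $B_{j,M,l}$, $1\le j\le(2^l+M)^d$, be the tensor product B-splines of degree $M\ge1$ with knots $2^{-l}\mathbb Z$, and let $S_{l,M}$ be their span. With $\mathbb T$ denoting truncation, the *B-spline family* consists of the functions

$$s=\mathbb T_{[-\beta,\beta]}\Big(\frac1Q\sum_{l=0}^{l_0}\sum_j\alpha_{l,j}B_{j,M,l}\Big),\tag{2.3}$$

where $M,Q\ge1$, $l_0\ge0$ and the $\alpha_{l,j}$ are integers. Let $\Delta(s)$ be the sum of $3\log(2+|x|)$ over all entries $x$ of the list $(M,Q,l_0,(\alpha_{l,j}))$, minimized over the representations of $s$. Since $\sum_{x\in\mathbb Z}(2+|x|)^{-3}<1$, condition (2.2) holds.

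### 2.3. The three-point inequality

Write $V(\varphi)$ for the total variation of $\varphi$ on $\mathbb R$. For compactly supported $\varphi$, it also bounds $\sup|\varphi|$.

**Lemma 2.1.** *Let $t_j,\tilde t_j\in[-\beta,\beta]$ and $\rho_j=\tilde t_j-t_j$ for $j=0,1,2$. There are functions $\varphi_0,\varphi_1,\varphi_2$, depending only on these numbers and on $T$, which vanish outside $J$ and satisfy $V(\varphi_j)\le2$ and*

$$\sum_j\varphi_j(y)=0,\qquad\sum_j\varphi_j(y+\tilde t_j)=0\qquad(y\in\mathbb R).\tag{2.4}$$

*Moreover, for every $\ell$ with a hump,*

$$\sum_j\int\varphi_j(y)\,\ell(y-t_j)\,dy\ \ge\ c\,\min(|t_1-t_0|,|t_2-t_0|)\,|\rho_1-\rho_2|,\tag{2.5}$$

*where $c>0$ depends only on $\beta$ and $T$.*

On the logarithmic scale, the first identity in (2.4) removes the censorship function and the second removes any competing error density. The $\varphi_j$ are constructed explicitly in Section 3.1.

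### 2.4. Construction of the estimator

We use $3n$ observations, split into three blocks, each indexed by $1,\dots,n$.

**First block.** Cut $J$ into $\lceil\sqrt n\rceil$ equal cells. On each cell, let $\hat q$ be the number of uncensored responses in it, divided by $n$ times its length. With $c_0=e^{-A}/A$, put

$$\hat w=1_J/\max(\hat q,c_0/2).$$

In a weak sense, weighting by $\hat w$ replaces the irregular function $g$ by $1/f_Y$, where $f_Y$ is the density of $Y$.

**Second block.** Let $\|\cdot\|_n$, $\sigma_n$ and $a_n$ be the versions of $\|\cdot\|$, $\sigma$ and $a$ for the empirical law of the covariates in this block.

Take $s,\tilde s\in\mathcal S$ and put $\rho_i=(\tilde s-s)(X_i)$. For $\mathbf i=(i_0,i_1,i_2)\in\{1,\dots,n\}^3$, let $\varphi^{\mathbf i}_j$ be the functions of Lemma 2.1 for $t_j=s(X_{i_j})$ and $\tilde t_j=\tilde s(X_{i_j})$. Define, with $0/0=0$,

$$\psi_i=\frac1{9n^2\sigma_n(\tilde s-s)}\sum_{\mathbf i}\sum_{j=0}^2 1_{\{i_j=i\}}\,|\rho_{i_1}-\rho_{i_2}|\,\varphi_j^{\mathbf i}.$$

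For $\theta=(s,\ell,\gamma)\in\mathcal S\times\mathcal L\times\mathcal L$ and $y\in J$, let

$$q_{\theta,i}(y)=\exp\{\ell(y-s(X_i))+\gamma(y)\}.$$

For a pair $\theta$ and $\tilde\theta=(\tilde s,\tilde\ell,\tilde\gamma)$, set

$$\chi_i=\psi_i\,\frac{\log q_{\theta,i}-\log q_{\tilde\theta,i}}{q_{\theta,i}-q_{\tilde\theta,i}},\qquad
U(\theta,\tilde\theta)=\frac1n\sum_{i=1}^n\Big[1_{\{\delta_i=0\}}\hat w(Z_i)\chi_i(Z_i)-\int_J\chi_i\,q_{\tilde\theta,i}\Big].$$

The quotient is extended by continuity, and $\chi_i=0$ outside $J$. With $\operatorname{pen}(s)=\kappa\sqrt{\Delta(s)/n}$, let $\hat\theta=(\hat s,\hat\ell,\hat\gamma)$ minimize, to within $1/n$,

$$\operatorname{crit}(\tilde\theta)=\sup_\theta\{U(\theta,\tilde\theta)-\operatorname{pen}(s)\}+2\operatorname{pen}(\tilde s).\tag{2.6}$$

The function $\hat s$ estimates $r$ up to a constant.

**Third block.** Suppose $n\ge2A^2$. Put $m=\lfloor n/(2A^2)\rfloor$ and $x_j=j/(Am)$. Choose $u_0\in[-3\beta,3\beta]$ and distinct indices $i_1,\dots,i_m$ minimizing

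$$\sum_{j=1}^m|\hat s(X_{i_j})-u_0-x_j|.$$

Ties are broken without looking at the pairs $(Z_i,\delta_i)$ of this block. Fix a $C^\infty$ probability density $k$ with compact support in $(0,1/A)$. For $h\in\{k,k'\}$, put

$$\hat\Lambda(h,\phi)=\frac1{Am}\sum_{j=1}^mh(x_j)\,1_{\{\delta_{i_j}=0\}}\,\phi(Z_{i_j}-u_0-x_j).$$

Let $\mathcal W$ be the set of $C^2$ functions with $1\le W\le A$ and $|W'|+|W''|\le A_1$. We fix $A_1$ so large that $\mathcal W$ contains $u\mapsto1/\int k(t)g(t+u)\,dt$ for every measurable $g$ with values in $[1/A,1]$. This is possible because the first two derivatives of the integral are bounded by $\int|k'|$ and $\int|k''|$.

Let $\hat W\in\mathcal W$ minimize, to within $1/n$,

$$\sup_{\phi\in\Phi}\big|\hat\Lambda(k,W'\phi)-\hat\Lambda(k',W\phi)\big|.\tag{2.7}$$

The final estimator is

$$r_n=\mathbb T_{[-\beta,\beta]}(\hat s+\hat b),\qquad\hat b=\frac{\hat\Lambda\big(k,\ u\mapsto u\hat W(u)\big)}{\max\{\hat\Lambda(k,\hat W),1/A\}}.\tag{2.8}$$

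The optimizations in (2.6) and (2.7) can be restricted to countable dense subsets, so the estimators can be taken measurable.

## 3. Results

**Theorem 3.1.** *Let $(r,f,g)$ and $(\tilde r,\tilde f,\tilde g)$ give the same law to $(X,1_{\{\delta=0\}},Y1_{\{\delta=0\}})$ in model (2.1). Assume that $f$ and $\tilde f$ are continuous, positive and vanish at infinity, and that $g>0$ almost everywhere.*

*(a) If $r(X)$ is not concentrated on two points, then $\tilde r-r$ is constant $\mu$-almost everywhere.*

*(b) If $r(X)$ is not concentrated on any set $u+h\mathbb Z$ and both errors are centred, then $\tilde r=r$, $\tilde f=f$ and $\tilde g=g$ almost everywhere.*

**Theorem 3.2.** *Assume $H_1$, and take $\kappa\ge\kappa_0$, where $\kappa_0>0$ depends only on $A,\beta,T$. For every $s_0\in\mathcal S$ and $z\ge1$, with probability at least $1-Ce^{-z}$,*

$$a(r)\,\inf_{b\in\mathbb R}\|\hat s-r-b\|\le C\Big(\|s_0-r\|+\sqrt{\frac{\Delta(s_0)}n}+\frac z{\sqrt n}\Big).\tag{3.1}$$

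**Theorem 3.3.** *Assume $H_1$ and $H_2$, and take $\kappa\ge\kappa_0$. For $n\ge2A^2$,*

$$E\int|r_n(x)-r(x)|^2\mu(dx)\le C\inf_{s\in\mathcal S}\Big\{\|s-r\|^2+\frac{1+\Delta(s)}n\Big\}.\tag{3.2}$$

**Corollary 3.4.** *Let $\mu$ be any law on $[0,1]^d$, let $\mathcal S$ be the B-spline family, and take $\kappa\ge\kappa_0$.*

*(a) If $H_1$ holds and $a(r)>0$, then $\sigma(\hat s-r)\to0$ almost surely.*

*(b) Let $r$ lie in the Hölder ball of order $p>0$ and radius $C_0$. Under $H_1$,*

$$a(r)^2\,E\,\sigma^2(\hat s-r)\le C'n^{-2p/(2p+d)}.$$

*Under $H_1$ and $H_2$, for $n\ge2A^2$,*

$$E\|r_n-r\|^2\le C'n^{-2p/(2p+d)}.$$

*Here $C'$ also depends on $p,d,C_0$. The estimators do not depend on $p$ or $C_0$.*

This is the minimax rate for complete data [7, Theorem 3.2]. The lower bound there uses a uniform design, normal errors and sums of small bumps. Its proof is unchanged if we add the first coordinate $x^{(1)}$ to all these sums and keep only the bumps in $\{x^{(1)}>1/2\}$. With $g=1$, the resulting models satisfy $H_1$ and $H_2$ for suitable fixed constants. So the rate cannot be improved under our hypotheses.

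### 3.1. Proof of Lemma 2.1

Let $D=\max_j\tilde t_j-\min_j\tilde t_j$. If $D=0$, take $\varphi_0=0$ and $\varphi_1=-\varphi_2=\operatorname{sign}(t_1-t_2)1_{[0,T]}$. Then (2.4) holds. The left side of (2.5) is the integral of $\ell(u)-\ell(u+T)$ over the interval between $-t_1$ and $-t_2$. It is at least $|t_1-t_2|=|\rho_1-\rho_2|$, which suffices because the minimum in (2.5) is at most $2\beta$.

Now let $D>0$. With indices taken modulo 3, put

$$k_j(x)=\frac{1_{\{x\ge\tilde t_{j+1}\}}-1_{\{x\ge\tilde t_{j+2}\}}}D,\qquad\nu(x)=\sum_jk_j(x-t_j),\qquad N(x)=\int_{-\infty}^x\nu .$$

Each $k_j$ vanishes outside $[-\beta,\beta]$, and $\int|k_j|\le1$. Also

$$\sum_jk_j(x)=0,\qquad\sum_jk_j(x-\tilde t_j)=0.\tag{3.3}$$

The second identity holds because each threshold $\tilde t_i+\tilde t_j$, $i\ne j$, occurs once with each sign. The first gives $\int\nu=0$, so both $\nu$ and $N$ vanish outside $[-2\beta,2\beta]$. Set

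$$\mathcal N=\Big|\int N\Big|+\Big|\int xN(x)\,dx\Big|.$$

*Step 1: two moments control the right side of (2.5).* Let $u_j=t_j-t_0$, $v_j=\tilde t_j-\tilde t_0$ and $m_i=\int(x-t_0-\tilde t_0)^i\nu(x)\,dx$. Relative to the origin $t_0+\tilde t_0$, the function $D\nu$ jumps up by one at $v_1,\ u_1+v_2,\ u_2$ and down by one at $v_2,\ u_1,\ u_2+v_1$. Hence

$$Dm_1=u_2v_1-u_1v_2,\qquad Dm_2=u_2v_1(u_2+v_1)-u_1v_2(u_1+v_2).$$

Since $u_2+v_1-u_1-v_2=\rho_1-\rho_2$, we obtain

$$D\{m_2-(u_1+v_2)m_1\}=u_2v_1(\rho_1-\rho_2),$$

$$D\{m_2-(u_2+v_1)m_1\}=u_1v_2(\rho_1-\rho_2).$$

One of $|v_1|,|v_2|$ is at least $D/2$. Also $m_1=-\int N$ and $m_2=-2\int(x-t_0-\tilde t_0)N(x)\,dx$. Therefore

$$\min(|u_1|,|u_2|)\,|\rho_1-\rho_2|\le2(|m_2|+4\beta|m_1|)\le C\mathcal N.\tag{3.4}$$

*Step 2: $N$ changes sign at most once.* The function $D\nu$ is integer valued, has compact support, and has total variation at most 6. If $N$ took strictly alternating signs at three points, then $\nu$ would do so at four points. The variation of $D\nu$ would then be at least $1+2+2+2+1=8$, which is impossible.

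*Step 3: the hump detects $N$.* We construct probability measures $\pi_-,\pi_+$ on $[-T,T]$, not depending on $\ell$, such that

$$\int(\ell*N)\,d(\pi_--\pi_+)\ge c\,\mathcal N.\tag{3.5}$$

Replacing $N$ by $-N$ only exchanges the two measures, so there are two cases.

If $N\ge0$, take $\pi_-$ and $\pi_+$ to be the point masses at $0$ and $T$. The left side of (3.5) is at least $\int N\ge\mathcal N/(1+2\beta)$.

Otherwise, $N$ takes both signs, with $N\ge0$ to the left of some point $x^*$ and $N\le0$ to its right. The function $\lambda\mapsto\int e^{-\lambda(x-x^*)}N(x)\,dx$ increases strictly from $-\infty$ to $+\infty$. Let $\lambda$ be its zero, and put

$$N_1(x)=e^{\lambda x}\int_{-\infty}^xe^{-\lambda y}N(y)\,dy.$$

The last integral increases up to $x^*$ and then decreases to zero. Thus $N_1\ge0$, it vanishes outside $[-2\beta,2\beta]$, and $N=N_1'-\lambda N_1$. With $m_*=\int N_1$, this gives

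$$\mathcal N\le m_*\{1+(1+2\beta)|\lambda|\}.$$

Let $h=\ell*N_1-(\ell*N_1)(0)$. Then $h(0)=0$, and the hump gives $h(\pm T)\le-m_*$. The function $\ell*N$ differs by a constant from $h'-\lambda h=e^{\lambda u}(e^{-\lambda u}h)'$. Let $\pi_-$ and $\pi_+$ have densities proportional to $e^{-\lambda u}$ on $[-T,0]$ and $[0,T]$ respectively. The left side of (3.5) equals

$$-\frac{\lambda e^{\lambda T}h(-T)+\lambda h(T)}{e^{\lambda T}-1}\ \ge\ m_*\lambda\coth\frac{\lambda T}2\ \ge\ m_*\max\Big(|\lambda|,\frac2T\Big),$$

with the limiting interpretation when $\lambda=0$. This proves (3.5).

*Step 4: the functions.* Put

$$\Gamma(u)=(\pi_+-\pi_-)((-\infty,u]),\qquad\varphi_j(y)=\int\Gamma(y+x)k_j(x)\,dx.$$

Then $\varphi_j$ vanishes outside $J$, and $V(\varphi_j)\le V(\Gamma)\le2$. The identities (3.3) give (2.4). Finally, $(\ell*N)'=\ell*\nu$, so

$$\sum_j\int\varphi_j(y)\ell(y-t_j)\,dy=\int\Gamma(u)(\ell*\nu)(u)\,du=\int(\ell*N)\,d(\pi_--\pi_+).$$

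Now (3.4) and (3.5) give (2.5). □

### 3.2. Proof of Theorem 3.1

Write $\ell=\log f$ and $\tilde\ell=\log\tilde f$. For $x$ in a set $\mathcal X_0$ of full measure,

$$f(y-r(x))g(y)=\tilde f(y-\tilde r(x))\tilde g(y)\quad\text{for almost every }y.$$

By continuity, there is one continuous function $\gamma$ with

$$\ell(y-r(x))=\tilde\ell(y-\tilde r(x))+\gamma(y)\qquad(x\in\mathcal X_0,\ y\in\mathbb R).\tag{3.6}$$

(a) Given $x_1,x_2\in\mathcal X_0$, choose $x_0\in\mathcal X_0$ with $r(x_0)\notin\{r(x_1),r(x_2)\}$. Put $t_j=r(x_j)$ and $\tilde t_j=\tilde r(x_j)$. Choose $\beta$ bounding these six numbers, and then $T$ so large that $\ell$ has a hump. By (3.6) and (2.4), the left side of (2.5) is zero. Hence $(\tilde r-r)(x_1)=(\tilde r-r)(x_2)$.

(b) By (a), $\tilde r=r+b$ for a constant $b$. By (3.6), every difference $r(x_1)-r(x_2)$ with $x_1,x_2\in\mathcal X_0$ is a period of the continuous function $\ell-\tilde\ell(\cdot-b)$. These differences generate a dense subgroup of $\mathbb R$, so the function is constant. Since $f$ and $\tilde f$ are densities, $f=\tilde f(\cdot-b)$. Centring gives $b=0$, and then $\tilde g=g$ almost everywhere. □

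### 3.3. Proof of Theorem 3.2

We use the inequalities of Hoeffding, Bernstein and McDiarmid and Dudley's entropy bound (see [2]), as well as the Dvoretzky–Kiefer–Wolfowitz inequality.

Since $f_Y(y)=Ef(y-r(X))$, the function $\log f_Y$ is bounded by $A$ and $A$-Lipschitz on $J$. Extend it from $J$ to $K$ by its endpoint values. Then

$$\theta_0=(s_0,\log f,-\log f_Y)$$

is an admissible parameter.

*Step 1: separation.* Fix $s,\tilde s$ with $\sigma_n=\sigma_n(\tilde s-s)>0$; otherwise (3.7) and (3.8) below are trivial. Let $e_i=n^{-1}\sum_{i'}|\rho_i-\rho_{i'}|$, and let $\bar e$ be the mean of the $e_i$. Then

$$V(\psi_i)\le\frac{2(\bar e+2e_i)}{9\sigma_n},\qquad\frac1n\sum_ie_i^2\le\frac1{n^2}\sum_{i,i'}(\rho_i-\rho_{i'})^2=2\sigma_n^2.$$

As $6\sqrt2<9$, it follows that

$$\frac1n\sum_iV(\psi_i)^2\le1.\tag{3.7}$$

For the pair $(\theta_0,\tilde\theta)$, the definition of $\chi_i$ gives

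$$\chi_i(q_{\theta_0,i}-q_{\tilde\theta,i})=\psi_i(\log q_{\theta_0,i}-\log q_{\tilde\theta,i}).$$

Integrate, sum over $i$, and group the terms by triples $\mathbf i$. By (2.4), the terms containing $\log f_Y$, $\tilde\gamma$ and $\tilde\ell$ vanish. Apply (2.5) to $\log f$ and average first over $i_0$. This gives

$$\frac1n\sum_i\int_J\chi_i(q_{\theta_0,i}-q_{\tilde\theta,i})\ge c\,a_n(s_0)\,\sigma_n(\tilde s-s_0).\tag{3.8}$$

*Step 2: the weights.* Let $q=gf_Y$, so that $c_0\le q\le e^A$ on $J$. We claim that, with probability at least $1-2e^{-z}$,

$$\Xi:=\sup_{y\in J}\Big|\int_{\inf J}^y(\hat wq-1)\Big|\le\frac{Cz}{\sqrt n}.\tag{3.9}$$

Let $\bar q$ be the average of $q$ on each cell. Pointwise on $J$,

$$\Big|\hat w\bar q-1+\frac{\hat q-\bar q}{\bar q}\Big|\le C(\hat q-\bar q)^2.$$

Indeed, if $\hat q\ge c_0/2$, the left side equals $(\hat q-\bar q)^2/(\hat q\bar q)$. Otherwise it is bounded, while $|\hat q-\bar q|\ge c_0/2$.

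Since $\hat w$ is bounded and constant on cells, and an incomplete cell contributes at most $C/\sqrt n$,

$$\Xi\le\frac C{\sqrt n}+\sup_y\Big|(P_n-P)\frac{1_{\{\delta=0,\ Y\in J,\ Y\le y\}}}{\bar q(Y)}\Big|+C\int_J(\hat q-\bar q)^2,$$

where $P_n$ is the empirical law of the first block.

The supremum has mean at most $C/\sqrt n$, by symmetrization and Doob's inequality along the ordered sample. By McDiarmid's inequality, it is at most $C\sqrt{z/n}$ with probability at least $1-e^{-z}$.

Next, $\hat q$ is an average of $n$ independent functions with mean $\bar q$ and $L_2(J)$ norm at most $Cn^{1/4}$. So $\|\hat q-\bar q\|_{L_2(J)}$ has mean at most $Cn^{-1/4}$. By McDiarmid's inequality again, it is at most $Cn^{-1/4}\sqrt z$ with probability at least $1-e^{-z}$. This proves (3.9).

*Step 3: deviations.* Condition on the first block and on the covariates of the second. Write $\zeta_i=1_{\{\delta_i=0\}}\hat w(Z_i)\chi_i(Z_i)$.

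Fix $s,\tilde s$, which fixes the $\psi_i$. As a function of $(\ell,\gamma,\tilde\ell,\tilde\gamma)\in\mathcal L^4$ with the supremum norm, $\zeta_i$ is bounded by $CV(\psi_i)$ and has Lipschitz constant at most $CV(\psi_i)$. This holds because $(\log u-\log v)/(u-v)$ is smooth on $[e^{-2A},e^{2A}]^2$.

By (3.7) and Hoeffding's lemma, the process $n^{-1}\sum_i(\zeta_i-E\zeta_i)$ has sub-Gaussian increments for $C/\sqrt n$ times that norm. The $\epsilon$-entropy of $\mathcal L^4$ is at most $C/\epsilon$. Dudley's bound therefore shows that the expected supremum of its absolute value is at most $C/\sqrt n$.

Apply McDiarmid's inequality, with differences $CV(\psi_i)/n$, at level $z+\Delta(s)+\Delta(\tilde s)$, and sum over $s,\tilde s$ using (2.2). With probability at least $1-e^{-z}$, for all $\theta,\tilde\theta$,

$$\Big|\frac1n\sum_i(\zeta_i-E\zeta_i)\Big|\le\kappa_0\,\frac{\sqrt{\Delta(s)}+\sqrt{\Delta(\tilde s)}+\sqrt z}{\sqrt n}.$$

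This defines $\kappa_0$, which depends only on $A,\beta,T$.

For the conditional means, put $h_i(y)=f(y-r(X_i))/f_Y(y)$. Then

$$E\zeta_i-\int_J\chi_iq_{\theta_0,i}=\int_J\chi_ih_i(\hat wq-1)+\int_J\chi_i(h_i-q_{\theta_0,i}).$$

The function $\chi_ih_i$ is $\psi_i$ times a function on $J$ whose supremum norm and Lipschitz constant are at most $C$. Integration by parts bounds the first term by $CV(\psi_i)\Xi$. The second term is at most $CV(\psi_i)|(r-s_0)(X_i)|$ in absolute value.

Use (3.7), (3.9) and the Cauchy–Schwarz inequality. With probability at least $1-3e^{-z}$, for all $\theta,\tilde\theta$,

$$\Big|\frac1n\sum_i\Big(\zeta_i-\int_J\chi_iq_{\theta_0,i}\Big)\Big|\le\operatorname{pen}(s)+\operatorname{pen}(\tilde s)+\xi,\tag{3.10}$$

where $\xi=C(\|s_0-r\|_n+z/\sqrt n)$.

*Step 4: comparison of the criteria.* Taking $\tilde\theta=\theta_0$ in (3.10) gives

$$\operatorname{crit}(\theta_0)\le3\operatorname{pen}(s_0)+\xi.$$

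Taking $\theta=\theta_0$ in (2.6) and using (3.8) and (3.10) gives

$$\operatorname{crit}(\hat\theta)\ge c\,a_n(s_0)\sigma_n(\hat s-s_0)+\operatorname{pen}(\hat s)-2\operatorname{pen}(s_0)-\xi.$$

Consequently

$$c\,a_n(s_0)\sigma_n(\hat s-s_0)+\operatorname{pen}(\hat s)\le5\operatorname{pen}(s_0)+2\xi+1/n.\tag{3.11}$$

*Step 5: return to $\mu$.* With probability at least $1-Ce^{-z}$, the following inequalities hold:

$$\|s_0-r\|_n\le2\|s_0-r\|+C\sqrt{z/n},$$

$$\sigma(s-r)\le2\sigma_n(s-r)+C\sqrt{(z+\Delta(s))/n}\quad\text{for all }s\in\mathcal S,$$

$$a(r)\le a_n(s_0)+\|s_0-r\|_n+C\sqrt{z/n}.$$

The first is Bernstein's inequality for $(s_0-r)^2$. For the second, let $h$ be $s-r$ minus its $\mu$-mean. Apply Bernstein's inequality to $h^2$ and Hoeffding's inequality to $h$ at level $z+\Delta(s)$, and use (2.2). The third follows from the Dvoretzky–Kiefer–Wolfowitz inequality for $r(X)$, because $|r|\le\beta$ and $t\mapsto\min(|t-u|,|t-v|)$ is 1-Lipschitz.

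Since $a(r)\le\beta$ and $\sigma_n(\hat s-s_0)\le2\beta$, these inequalities give

$$a(r)\sigma(\hat s-r)\le2a_n(s_0)\sigma_n(\hat s-s_0)+C\big(\|s_0-r\|+\operatorname{pen}(\hat s)+\sqrt{z/n}\big).$$

Together with (3.11), this proves (3.1). □

### 3.4. Proof of Theorem 3.3

Under $H_2$ we have $a(r)\ge c$. Integrating the tail bound of Theorem 3.2 shows that $E\sigma^2(\hat s-r)$ is bounded by the right side of (3.2).

Condition on the first two blocks, and put

$$b=\int(\hat s-r)\,d\mu\in[-2\beta,2\beta],\qquad\eta=\sigma(\hat s-r)+n^{-1/2}.$$

Since $\|r_n-r\|\le\sigma(\hat s-r)+|\hat b+b|$, it suffices to show that $E(\hat b+b)^2\le C\eta^2$.

*Step 1: the matching.* Let $t_j=u_0+x_j$ and $\mathcal R=m^{-1}\sum_j|r(X_{i_j})+b-t_j|$. Compare the chosen matching with one that uses the offset $\inf I+b$ and any distinct indices $i_1^\circ,\dots,i_m^\circ$. This gives

$$\mathcal R\le\frac2m\sum_{i=1}^n|(\hat s-r-b)(X_i)|+\frac1m\sum_j|r(X_{i_j^\circ})-\inf I-x_j|.$$

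The first term has second moment at most $C\sigma^2(\hat s-r)$.

The law of $r(X)$ dominates $A^{-2}$ times the uniform law on $I$. Using auxiliary randomness, we can thus mark the observations independently, each with probability $A^{-2}$, so that a marked $r(X_i)$ is uniform on $I$. By Chebyshev's inequality, fewer than $m$ are marked with probability at most $C/n$. On that event, choose any indices; the second term is bounded.

Otherwise, take the first $m$ marked observations and order them by $r(X_i)$. The $j$th uniform order statistic has mean within $1/m$ of $\inf I+x_j$ and variance at most $1/m$. Hence $E\mathcal R^2\le C\eta^2$.

*Step 2: approximation of $\hat\Lambda$.* For $h\in\{k,k'\}$, define

$$G_h(u)=\int h(t)g(u_0+t+u)\,dt,\qquad\Lambda(h,\phi)=\int\phi(u)G_h(u)f(u+b)\,du.$$

Let $\mathcal E=\max_h\sup_{\phi\in\Phi}|\hat\Lambda(h,\phi)-\Lambda(h,\phi)|$. We claim that

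$$E\mathcal E^2\le C\eta^2.\tag{3.12}$$

Condition also on the covariates of the third block. The selected observations are then independent. With $S_j=Y_{i_j}-t_j$,

$$E\big[1_{\{\delta_{i_j}=0\}}\phi(S_j)\big]=\int\phi(u)g(t_j+u)f\big(u+t_j-r(X_{i_j})\big)\,du.$$

All the shifts are bounded, and $\int(1+u^2)|f'|\le A$. So replacing $t_j-r(X_{i_j})$ by $b$ changes this integral by at most $C|r(X_{i_j})+b-t_j|$. The result is $H(t_j)$, where

$$H(t)=\int\phi(y-t)f(y-t+b)g(y)\,dy.$$

The function $\phi f(\cdot+b)$ and its derivative have $L_1$ norm at most $C$. Hence $H$ is bounded and Lipschitz, uniformly in $\phi$ and $g$. The Riemann sum $(Am)^{-1}\sum_jh(x_j)H(t_j)$ is therefore within $C/m$ of $\Lambda(h,\phi)$. The conditional bias is at most $C(\mathcal R+1/n)$, uniformly in $\phi$.

For the centred part, write

$$\phi(S)=\phi(0)+\int_0^\infty\phi'(u)1_{\{S>u\}}\,du-\int_{-\infty}^0\phi'(u)1_{\{S<u\}}\,du.$$

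We have $|S_j|\le|\varepsilon_{i_j}|+C$ and $E\varepsilon^8\le A$. So the centred sum corresponding to the indicator at $u$ has standard deviation at most $Cn^{-1/2}(1+|u|)^{-4}$. By Minkowski's inequality, the supremum over $\Phi$ of the centred part has $L_2(P)$ norm at most

$$\frac C{\sqrt n}\Big(1+\int\frac{1+u^2}{(1+|u|)^4}\,du\Big)\le\frac C{\sqrt n}.$$

With Step 1, this proves (3.12).

*Step 3: the constant.* Put $G=G_k$, so that $G_{k'}=-G'$. For $W\in\mathcal W$ and $\phi\in\Phi$, the functions $W\phi$ and $W'\phi$ belong to $C\Phi$. The expression inside the absolute value in (2.7) is therefore within $C\mathcal E$ of

$$\int(WG)'(u)\,\phi(u)f(u+b)\,du.$$

This integral vanishes for $W=1/G\in\mathcal W$. For $W=\hat W$, its absolute value is thus at most $C\mathcal E+1/n$ for every $\phi\in\Phi$.

Apply this to $\tau(\cdot+b)\in C\Phi$. The function $\tau f$ has derivative $-uf(u)$ and vanishes at $\pm\infty$. Integration by parts gives

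$$\big|\Lambda(k,\ u\mapsto u\hat W(u))+b\,\Lambda(k,\hat W)\big|=\Big|\int(\hat WG)(u)\,(u+b)f(u+b)\,du\Big|\le C(\mathcal E+1/n).$$

Since $\hat W\ge1$ and $G\ge1/A$, we have $\Lambda(k,\hat W)\ge1/A$. So the numerator and denominator in (2.8) are within $C\mathcal E$ of $\Lambda(k,u\mapsto u\hat W(u))$ and $\Lambda(k,\hat W)$ respectively. Hence $|\hat b+b|\le C(\mathcal E+1/n)$, and (3.12) completes the proof. □

### 3.5. Proof of Corollary 3.4

(a) The family (2.3) approximates uniformly every continuous function bounded by $\beta$. It therefore approximates $r$ in $L_2(\mu)$. Apply Theorem 3.2 with a fixed $s_0$ and $z=1+2\log n$, use the Borel–Cantelli lemma, and then let $\|s_0-r\|\to0$.

(b) Constants may now depend on $p,d,C_0$. Fix $M\ge p$. We use the following standard facts [17].

- The spaces $S_{l,M}$ increase with $l$, and at each level the B-splines are nonnegative and sum to one.
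- The coefficients of an element of $S_{l,M}$ are bounded by $C$ times its supremum norm, uniformly in $l$.
- There is $h_l\in S_{l,M}$ with $\|h_l-r\|_\infty\le C2^{-lp}$.

Given $l_0$, let $Q=\lceil2^{l_0p}\rceil$ and $v_{-1}=0$. Obtain $v_l-v_{l-1}$ by rounding the level $l$ coefficients of $h_l-v_{l-1}$ to multiples $\alpha_{l,j}/Q$ of $1/Q$. Then $\|v_l-h_l\|_\infty\le1/Q$, and for $l\le l_0$,

$$|\alpha_{l,j}|\le C(1+Q2^{-lp})\le C2^{(l_0-l)p}.$$

Thus $s=\mathbb T_{[-\beta,\beta]}v_{l_0}$ satisfies

$$\|s-r\|_\infty\le C2^{-l_0p},\qquad\Delta(s)\le C\sum_{l=0}^{l_0}2^{ld}(1+l_0-l)\le C2^{l_0d}.$$

Choose $2^{l_0}\asymp n^{1/(2p+d)}$, and apply Theorems 3.2 and 3.3. □

## 4. Study of examples

The examples in this section are exact calculations. In Sections 4.2–4.4 we set $(Z,\delta)=(0,1)$ for censored observations.

### 4.1. Right and mixed censored cases

Let $Z=\max(\min(Y,R),L)$, with $\delta=0$ when $L<Y\le R$. If $(L,R)$ is independent of $X$ given $Y$, the second condition in (2.1) holds with

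$$g(y)=P(L<y\le R\mid Y=y).$$

This covers right, left, twice and double censoring. Subject to the lower bounds on $g$, it allows any dependence between $L$, $R$ and $Y$. The estimator is the same in all these cases.

The conditions on the error in $H_1$ and $H_2$ hold, with suitable constants, for the standard normal law ($\tau=1$), the Laplace law ($\tau(u)=1+|u|$), and the Student law with $k>8$ degrees of freedom ($\tau(u)=(k+u^2)/(k-1)$). Hypothesis $H_1$ also allows Cauchy errors and finite mixtures of all these laws.

The condition on $r(X)$ in $H_2$ holds for some $A$ if $r$ is Lipschitz and non-constant on $[0,1]^d$ and $\mu$ has a density bounded below. Indeed, $r$ is non-constant on some segment parallel to an axis, and its ranges on nearby parallel segments contain a common interval $I$. On each of these segments, the preimage of a Borel set $E\subset I$ has length at least $|E|/\operatorname{Lip}(r)$.

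### 4.2. Two values, and the factor $a(r)$

Let $X$ be uniform on three points, at which $r$ takes the values $-1$, $1$ and $1+\eta$, with $0\le\eta\le1$. For $v\in[1,2]$, take the regression function $vr$, the $\mathcal N(0,v)$ error density $f_v$, and

$$g_v(y)=\tfrac14e^{(v-1)/2}f_1(y)/f_v(y)\in(0,1).$$

These models satisfy $H_1$ with common constants, and $a(vr)=v\eta/3$. Direct calculation gives

$$f_v(y-vr(x))\,g_v(y)=\tfrac14f_1(y-r(x))\,e^{-(v-1)(r(x)^2-1)/2}.$$

If $\eta=0$, the observed law does not depend on $v$. So Theorem 3.1(a) fails with two values.

If $\eta>0$, the laws for $1$ and $v$ differ only in the censoring probability at the third point. Their Kullback divergence is at most $C(v-1)^2\eta^2$. Take $v-1=\min(1,1/(\eta\sqrt n))$. Le Cam's two-point bound [21, Theorem 2.2] shows that every estimator $\check r$ has, in one of the two models, a risk for the loss $\sigma^2$ of at least

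$$c\min\Big(1,\frac1{n\eta^2}\Big).$$

With $\mathcal S=\{r,vr\}$ and $\Delta=\log2$, Theorem 3.2 gives the same order as an upper bound. The dependence on $a(r)$ in the term $n^{-1/2}$ of (3.1) is therefore sharp.

### 4.3. Lattice values

Let $r(X)\in h\mathbb Z$, let $f$ be standard normal, and put $\omega(u)=1+\frac12\sin(2\pi u/h)$. Then $f\omega$ is a density with mean $b=(\pi/h)e^{-2\pi^2/h^2}\ne0$. The triples

$$\big(r,\ f,\ \tfrac12\big)\qquad\text{and}\qquad\big(r+b,\ (f\omega)(\cdot+b),\ \tfrac1{2\omega}\big)$$

both have centred errors and give the same observed law. Thus the non-lattice condition in Theorem 3.1(b) cannot be dropped, even when $g\ge1/3$. For bounded $r$ with three or more values, Theorem 3.2 still estimates $r$ up to a constant, although neither $f$ nor $g$ is identified.

### 4.4. Errors that depend on the covariate

Let $X$ be uniform on $[0,1]$ and let $\omega(y)=\frac34(1+y^2)$. On $[-1,1]$, consider the conditional densities $\frac12(1+xy)$ and $\frac12(1+xy)\omega(y)$, with censorship functions $\frac12$ and $\frac1{2\omega}$. The observed laws coincide, but the regression functions are $x/3$ and $2x/5$. So when $g$ is unknown, some restriction on the law of $Y$ given $X$ is needed, even for bounded responses and $g$ bounded below.
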